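# Short Proofs of the Closedness and Polyhedrality Criteria for Convex Hulls of Integer Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dey and Morán proved two main theorems on the convex hull of the integer points in a closed convex set $K$. The first characterizes when this hull is closed, provided that $K$ contains no line. The second gives sufficient conditions for the hull to be a polyhedron, which are also necessary if $K$ has an integer point in its interior. We give short elementary proofs of both theorems under their original hypotheses. Earlier proofs rely on the structure theorem for maximal lattice-free convex sets. We replace it by an average of $n+1$ congruent integer points in the first theorem, and by one use of the pigeonhole principle in the second.

## 1 Introduction

Meyer [13] showed that the convex hull of the integer points in a rational polyhedron is a polyhedron. For a general closed convex set $K\subseteq\mathbb R^n$, the set $\operatorname{conv}(K\cap\mathbb Z^n)$ need not even be closed. Dey and Morán [4] found a criterion for closedness when $K$ contains no line (Theorem 2.1). They also found sufficient conditions for polyhedrality, which are necessary when $K$ has an interior integer point (Theorem 3.1). This paper has one part for each theorem, and keeps their theorem numbers.

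Section 2 treats closedness. The proof in [4] uses the extreme point representation of convex sets when the hull has an integer point in its relative interior. Otherwise it makes a unimodular change of coordinates, encloses the hull in a maximal lattice-free set, applies Lovász's structure theorem [12] (see also [1, 2]), and inducts over the facets. We split the integer points of $K$ into residue classes modulo $n+1$. The convex hull of each class *always* has an integer point in its relative interior (Lemma 2.2), and a standard limit argument then finishes the proof without induction. The lemma is a variant of the parity argument of Doignon [6], Bell [3] and Scarf [16]. We have not seen it applied to closedness before.

Section 3 treats polyhedrality. The difficulty in the necessity direction is to show that, if $K$ has an interior integer point, then a linear function bounded above on $K\cap\mathbb Z^n$ is bounded above on $K$. This is now called the finiteness property; see [14, Proposition 4.5] and the extensions in [10, 11]. The proofs of it known to us, beginning with the argument in [4], use maximal lattice-free sets. We obtain it in a few lines from Dirichlet's pigeonhole argument (Lemma 3.2). Dirichlet approximation is used along a fixed half-line in [2, 4]. Here we use its uniformity in the point being approximated, much as Hensley [8] did for lattice polytopes.

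For the sufficiency direction, the preprint of [4] combines induction on the dimension with an open cover of a set of normal vectors. We use Dickson's lemma [5], and claim no novelty for this step. Closely related arguments appear in [7] and [18, Proposition 2], and we recall such an argument in later versions of Dey and Morán's work. Our comparisons refer to the January 2011 preprint of [4], since the full journal text was not available to us.

Section 4 contains some remarks.

## 2 Closedness of $\operatorname{conv}(K\cap\mathbb Z^n)$

Throughout the paper, $K\subseteq\mathbb R^n$ is a closed convex set, and
$$S=K\cap\mathbb Z^n,\qquad P=\operatorname{conv}(S).$$
For a convex set $D$, we write $\overline D$, $\operatorname{int}(D)$, $\operatorname{rel.int}(D)$ and $\operatorname{aff}(D)$ for its closure, interior, relative interior and affine hull. Its recession cone is the convex cone
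$$\operatorname{rec.cone}(D)=\{d\in\mathbb R^n \mid x+td\in D\ \text{ for all } x\in D,\ t\ge0\}.$$

We use three textbook facts [15, Sections 6 and 17].

- Every point in the convex hull of a set $X\subseteq\mathbb R^n$ is a convex combination of $n+1$ points of $X$ (Carathéodory's theorem).
- The midpoint of a point of $\operatorname{rel.int}(D)$ and a point of $\overline D$ lies in $D$.
- A convex combination of finitely many points, with all weights positive, lies in the relative interior of their convex hull.

**Definition 2.1** ([4]). For $u\in S$, let $u(K)=\{d\in\mathbb R^n\mid u+td\in P \text{ for all } t\ge 0\}$.

**Theorem 2.1** (Dey and Morán [4]). *Suppose that the closed convex set $K$ contains no line. Then $P$ is closed if and only if the sets $u(K)$, $u\in S$, are all equal.*

We need two lemmas. The first is standard [15, Section 8].

**Lemma 2.1.** *Let $D$ be convex. Suppose that $x^k\in D$, $\lambda^k\ge0$, $\lambda^k\to0$ and $\lambda^kx^k\to d$. Then*

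1. *$d\in\operatorname{rec.cone}(\overline D)$;*
2. *$u+td\in D$ for all $u\in\operatorname{rel.int}(D)$ and $t\ge0$.*

*Proof.* For $w\in\overline D$ and $t\ge0$, we have
$$w+td=\lim_{k\to\infty}\big((1-t\lambda^k)w+t\lambda^kx^k\big)\in\overline D.$$
For part 2, note that $u+td$ is the midpoint of $u$ and $u+2td\in\overline D$. □

Taking $x^k=w+kd$ and $\lambda^k=1/k$ in part 1 gives the familiar implication
$$\{w+td\mid t\ge0\}\subseteq D\quad\Longrightarrow\quad d\in\operatorname{rec.cone}(\overline D).\tag{1}$$

The second lemma contains all the arithmetic in the proof.

**Lemma 2.2.** *Let $T\subseteq\mathbb Z^n$ be a nonempty set of points that are pairwise congruent modulo $(n+1)\mathbb Z^n$. Then $\operatorname{rel.int}(\operatorname{conv}(T))$ contains an integer point.*

*Proof.* Choose $z_0,\dots,z_n\in T$, with repetitions allowed, whose affine hull is $\operatorname{aff}(T)$. Their average
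$$u=\frac1{n+1}\sum_{i=0}^n z_i=z_0+\sum_{i=1}^n\frac{z_i-z_0}{n+1}$$
is an integer point. It lies in the relative interior of $\operatorname{conv}\{z_0,\dots,z_n\}$, which is a subset of $\operatorname{conv}(T)$ with the same affine hull. □

*Proof of Theorem 2.1.* We may assume that $S\neq\emptyset$.

($\Rightarrow$) If $P$ is closed, then (1) gives $u(K)=\operatorname{rec.cone}(P)$ for every $u\in S$.

($\Leftarrow$) Let $C$ be the common value of the sets $u(K)$. Then $S+C\subseteq P$, and taking convex combinations gives
$$P+C\subseteq P.\tag{2}$$

Let $x\in\overline P$. By Carathéodory's theorem,
$$x=\lim_{k\to\infty}\sum_{i=0}^n\lambda_i^kz_i^k,\qquad z_i^k\in S,\quad \lambda_i^k\ge0,\quad \sum_{i=0}^n\lambda_i^k=1.$$
Partition $S$ into its finitely many residue classes modulo $(n+1)\mathbb Z^n$. After passing to a subsequence, we may assume for each $i$ that $\lambda_i^k\to\lambda_i$ and that all the points $z_i^k$ lie in one class $T_i\subseteq S$.

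The numbers $M^k=\max_i\|\lambda_i^kz_i^k\|$ are bounded. Otherwise, along a subsequence, $M^k\to\infty$ and $\lambda_i^kz_i^k/M^k\to d_i$ for each $i$. These limits sum to zero, and one of them, say $d_j$, has norm one. They all lie in $\operatorname{rec.cone}(K)$ by Lemma 2.1. Hence so does $-d_j=\sum_{i\ne j}d_i$, and $K$ contains a line, a contradiction.

We may therefore assume that $\lambda_i^kz_i^k\to y_i$ for each $i$, so that $x=\sum_i y_i$. There are two kinds of terms.

- If $\lambda_i>0$, then $z_i^k\to y_i/\lambda_i$. Since $S$ is closed, $y_i/\lambda_i\in S$.
- If $\lambda_i=0$, take an integer point $u_i\in\operatorname{rel.int}(\operatorname{conv}(T_i))$ from Lemma 2.2. Since $K$ is convex, $u_i\in S$. By Lemma 2.1, $u_i+ty_i\in\operatorname{conv}(T_i)\subseteq P$ for all $t\ge0$. Thus $y_i\in u_i(K)=C$.

Now write
$$x=\sum_{i:\,\lambda_i>0}\lambda_i\,\frac{y_i}{\lambda_i}\;+\sum_{i:\,\lambda_i=0}y_i.\tag{3}$$
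The first sum is a convex combination of points of $S$, and each term of the second lies in $C$. Repeated use of (2) gives $x\in P$. □

## 3 Polyhedrality of $\operatorname{conv}(K\cap\mathbb Z^n)$

In this section $K$ may contain lines.

**Definition 3.1** ([4]). The closed convex set $K$ is *thin* if, for every $c\in\mathbb R^n$, the function $\langle c,\cdot\rangle$ is unbounded below on $K$ exactly when $\langle c,d\rangle<0$ for some $d\in\operatorname{rec.cone}(K)$.

**Theorem 3.1** (Dey and Morán [4]). *Let $K$ be a closed convex set.*

1. *If $K$ is thin and $\operatorname{rec.cone}(K)$ is a rational polyhedral cone, then $P$ is a polyhedron.*
2. *If $\operatorname{int}(K)\cap\mathbb Z^n\ne\emptyset$ and $P$ is a polyhedron, then $K$ is thin and $\operatorname{rec.cone}(K)$ is a rational polyhedral cone.*

We use the following basic facts about polyhedra [17, Chapters 7 and 8].

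- A rational polyhedral cone has the form $\{x\mid Ax\ge0\}$ with $A$ integral, and is generated by finitely many integer vectors.
- The sum of a polytope and a polyhedral cone is a polyhedron.
- A nonempty polyhedron is described within its affine hull by one inequality for each facet.
- Every nonempty polyhedron is thin. This is the usual criterion for a linear program to be unbounded.

### 3.1 Sufficient conditions for polyhedrality

**Lemma 3.1** (Dickson [5]). *Every $Y\subseteq\mathbb Z^m_{\ge0}$ has a finite subset $Y_0$ such that each $y\in Y$ satisfies $y\ge y_0$, componentwise, for some $y_0\in Y_0$.*

*Proof.* Otherwise we can successively choose $y^1,y^2,\ldots\in Y$ with $y^j\not\ge y^i$ whenever $i<j$. Every sequence of nonnegative integers has a nondecreasing subsequence. Applying this to each coordinate in turn gives a contradiction. □

*Proof of Theorem 3.1, part 1.* We may assume that $S\ne\emptyset$. Write $C=\operatorname{rec.cone}(K)=\{x\mid Ax\ge0\}$ with $A\in\mathbb Z^{m\times n}$. Since $K$ is thin, each coordinate of $Ax$ is bounded below on $K$. Thus $\{Az\mid z\in S\}$ lies in an integer translate of $\mathbb Z^m_{\ge0}$.

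By Lemma 3.1, there is a finite set $F\subseteq S$ such that each $z\in S$ satisfies $Az\ge Af$ for some $f\in F$. This says that $S\subseteq F+C$, so $P\subseteq\operatorname{conv}(F)+C$.

Conversely, if $r\in C\cap\mathbb Z^n$, then $S+kr\subseteq S$ for all integers $k\ge0$. By convexity, $P+tr\subseteq P$ for all real $t\ge0$. Such vectors $r$ generate $C$, so $P+C\subseteq P$. Hence $P=\operatorname{conv}(F)+C$, which is a polyhedron. □

### 3.2 Necessary conditions for polyhedrality

**Lemma 3.2** (Finiteness property). *Suppose that $\operatorname{int}(K)\cap\mathbb Z^n\neq\emptyset$. If $\langle c,\cdot\rangle$ is bounded above on $S$, then it is bounded above on $K$.*

*Proof.* After an integer translation, we may assume that $[-2/q,2/q]^n\subseteq K$ for some positive integer $q$. Put $N=q^n$ and $\beta=\sup_{z\in S}\langle c,z\rangle\ge0$.

Let $x\in K$. Divide $[0,1)^n$ into $N$ half-open cubes of side $1/q$. Among the $N+1$ points $\frac{j}{2N}x$, $j=0,\dots,N$, two have their fractional parts in the same cube. Subtracting them, we obtain $k\in\{1,\dots,N\}$ and $z\in\mathbb Z^n$ with
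$$z=\frac{k}{2N}\,x+e,\qquad \|e\|_\infty<\frac1q.$$
The point $z$ is the midpoint of $\frac kN x\in K$ and $2e\in K$, so $z\in S$. Therefore
$$\langle c,x\rangle=\frac{2N}{k}\big(\langle c,z\rangle-\langle c,e\rangle\big)\le 2N\Big(\beta+\frac{\|c\|_1}{q}\Big).$$
This bound does not depend on $x$. □

The remaining step, which places $K$ between two polyhedra with the same recession cone, follows [4].

*Proof of Theorem 3.1, part 2.* Each nonempty face of $P$, including $P$ itself, is the convex hull of the integer points it contains, so its affine hull is rational. The equations of $\operatorname{aff}(P)$ and the facet inequalities can therefore be chosen integral. Thus $P=\{x\mid Ax\le b\}$ for an integral matrix $A$.

Applying Lemma 3.2 to each row of $A$ gives a vector $b'$ with
$$P\subseteq K\subseteq P':=\{x\mid Ax\le b'\}.$$
Both $P$ and $P'$ have recession cone $\{d\mid Ad\le0\}$. By (1), so does $K$, and hence $\operatorname{rec.cone}(K)$ is a rational polyhedral cone.

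If $\langle c,\cdot\rangle$ is unbounded below on $K$, then it is unbounded below on the polyhedron $P'$. Hence $\langle c,d\rangle<0$ for some $d\in\operatorname{rec.cone}(P')=\operatorname{rec.cone}(K)$. The reverse implication holds because $K$ is nonempty. So $K$ is thin. □

## 4 Remarks

The proof of Theorem 2.1 also describes $\overline P$ when $P$ is not closed. Suppose that $K$ contains no line and $S\ne\emptyset$. Form $U\subseteq S$ by applying Lemma 2.2 once to each nonempty residue class of $S$. Then
$$\overline P=P+\sum_{u\in U}u(K),\qquad |U|\le(n+1)^n.$$
Indeed, the decomposition (3), with $y_i\in u_i(K)$ and $u_i\in U$ whenever $\lambda_i=0$, does not require the sets $u(K)$ to be equal. Each $u(K)$ is a convex cone, so terms belonging to the same $u$ can be combined. This proves one inclusion, and (1) proves the other. For closedness criteria that apply to convex hulls of arbitrary sets, see [9].

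Neither the absence of lines in Theorem 2.1 nor the interior integer point in Theorem 3.1 can be dropped; see [4, Examples 2.2 and 3.2]. That paper also contains closedness results for special classes of sets and for sets containing lines, which we have not reproved.
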